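# On the Necessity of Nondegeneracy for the Strong Semismoothness of Projection Mappings in Matrix Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint nondegeneracy is known to imply the strong semismoothness of the projection onto the feasible set of a linear matrix inequality. We prove the converse for inequalities whose unknowns are matrices of arbitrary size. For a strictly feasible inequality without redundant blocks, the projections are strongly semismooth for all sizes if and only if nondegeneracy, taken relative to the block structure, holds at all feasible points for all sizes. Otherwise, for every large size, the order of semismoothness is at most $1/3$ at some point. We also treat closed matrix convex sets with nonempty interior, for which no constraint function is given. If their projections are strongly semismooth for all sizes, then every tangent cone is linearly isomorphic to a product of a subspace and real, complex or quaternionic semidefinite cones. This classifies the matrix convex cones with strongly semismooth projections. Under a structural assumption on a level set, we obtain the corresponding converse for the Moreau–Yosida regularization of the maximum eigenvalue function.

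**Key words:** Projection mappings, strong semismoothness, nondegeneracy, matrix convex sets, maximum eigenvalue functions, Moreau–Yosida regularization.

## 1. Introduction

We are concerned with the dependence on $y\in X$ of the solution of

$$\min\ \tfrac12\|x-y\|^2\quad\text{s.t.}\quad G(x)\in K,\ x\in X, \tag{1}$$

where $X$ and $Y$ are Euclidean spaces, $G:X\to Y$, and $K\subseteq Y$ is a closed convex cone. When the feasible set $C=G^{-1}(K)$ is closed and convex, the solution is the metric projection $\Pi_C(y)$.

Semismoothness goes back to Mifflin [14]. Its strong form is the standard hypothesis behind the quadratic convergence of the nonsmooth Newton method of Qi and Sun [16]. Sun and Sun [18] proved that the projection onto the semidefinite cone $S^n_+$ is strongly semismooth. Goh and Meng [10] transferred this property to (1) under constraint nondegeneracy. Using a result of Meng, Sun and Zhao [13], they also transferred it to the Moreau–Yosida regularization of the maximum eigenvalue function.

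Less is known without nondegeneracy. Bolte, Daniilidis and Lewis [2] showed that projections onto semialgebraic convex sets are semismooth of some positive order. Chen, Ma and Sun [4] constructed slices of $S^n_+$ for which this order is arbitrarily small, and asked for necessary and sufficient conditions for strong semismoothness. Nondegeneracy is necessary for the strong regularity of the Karush–Kuhn–Tucker system [3, 17], and its failure affects Newton methods for computing projections [12]. These facts concern the multipliers, however, and do not settle the question for $\Pi_C$. Indeed, for a single set the converse of the theorem of Goh and Meng is false. Projections onto polyhedra and onto slices of a second-order cone [19] are strongly semismooth even at degenerate points.

We show that the converse is true for inequalities in *matrix variables*. A typical example is

$$I+X_1\otimes A_1+\cdots+X_m\otimes A_m\succeq0,\qquad X_1,\dots,X_m\in S^k, \tag{2}$$

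where $A_1,\dots,A_m\in S^n$ are fixed and the size $k$ is arbitrary. The solution sets are called free spectrahedra [11]. They are instances of matrix convex sets [9], a class which also contains the spectral norm ball and the cone of separable matrices. Our results are as follows.

- For a strictly feasible linear matrix inequality without redundant blocks, three properties are equivalent when each is required for all sizes: nondegeneracy relative to the block structure, strong semismoothness of the projection, and cone reducibility. One degenerate point of size $k$ rules out every order of semismoothness above $1/3$ for all sizes from $2k(n^2+1)$ on (Theorem 3.1).
- For any closed matrix convex set with nonempty interior, strong semismoothness for all sizes forces every tangent cone to be that of a nondegenerate semidefinite constraint (Theorem 3.2). No smoothness or semialgebraicity is assumed. Among such sets, the only cones with strongly semismooth projections for all sizes are products of a subspace and semidefinite cones (Corollary 3.1).

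The first result answers the question of [4] for inequalities in matrix variables. We do not characterize strong semismoothness at one fixed size.

The proofs connect expansions of the projection with the dilation theory of operator systems. We use the representation theorem of Choi and Effros [5], Arveson's boundary theorem [1], and the maximal representations of Dritschel and McCullough [8]. Lemma 2.1 and its use in Theorem 3.2 are in the spirit of the noncommutative Choquet theory of Davidson and Kennedy [7]. As we work over the real numbers, we prove the versions that we need.

Section 2 collects definitions and tools. Section 3 contains the two main theorems. Section 4 deals with matrix versions of the second-order cone, and Section 5 with the maximum eigenvalue function.

## 2. Preliminaries

Let $\Phi$ be a locally Lipschitz mapping between Euclidean spaces, with Clarke's generalized Jacobian $\partial\Phi$ [6].

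DEFINITION 2.1. Let $0<p\le1$. The mapping $\Phi$ is *$p$-order semismooth* at $y$ if it is directionally differentiable at $y$ and

$$\Phi(y+h)-\Phi(y)-Vh=O(\|h\|^{1+p})\qquad(h\to0,\ V\in\partial\Phi(y+h)). \tag{3}$$

For $p=1$, it is called *strongly semismooth* at $y$.

Condition (3) implies

$$\Phi(y+h)=\Phi(y)+\Phi'(y;h)+O(\|h\|^{1+p}). \tag{4}$$

Indeed, by (3), the derivative of $t\mapsto(\Phi(y+th)-\Phi(y))/t$ is $O(t^{p-1}\|h\|^{1+p})$ for almost every $t\in(0,1]$, and integration gives (4).

We next introduce matrix variables. Let $E$ be a Euclidean space with an isometric linear involution $a\mapsto a^*$. Let $M_{l,k}(E)$ be the space of $l\times k$ matrices over $E$, with the entrywise scalar product and with $(x^*)_{ij}=(x_{ji})^*$. Real matrices act on it by left and right multiplication. We write $M_k=M_{k,k}$ and put

$$X_k=\{x\in M_k(E):x^*=x\}.$$

For $E=\mathbb R^m$ with the trivial involution, $X_k=(S^k)^m$ as in (2). Other choices give skew-symmetric, general square, or complex Hermitian variables. A linear mapping that preserves $*$ is called *$*$-linear*. Such mappings are applied to matrices entry by entry.

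DEFINITION 2.2. In this paper, a *matrix convex set* is a sequence of closed convex sets $C_k\subseteq X_k$ with nonempty interiors such that

(i) $x\oplus x'\in C_{k+l}$ for $x\in C_k$ and $x'\in C_l$;

(ii) $R^TxR\in C_l$ for $x\in C_k$ and $R\in\mathbb R^{k\times l}$ with $R^TR=I$.

The diagonal blocks of a point of $C_{k+l}$ lie in $C_k$ and $C_l$. Therefore

$$\Pi_{C_{k+l}}(y\oplus y')=\Pi_{C_k}(y)\oplus\Pi_{C_l}(y'). \tag{5}$$

In particular, a failure of (4) at one size persists at all larger sizes.

A *$*$-algebra* will mean a real algebra of square matrices that contains $I$ and is closed under transposition. It is a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Its positive semidefinite elements thus form a product of semidefinite cones. Each of its ideals is generated by a central orthogonal projector.

We also need some facts about operators; see [15] for the complex case. Let $\mathcal S$ be a finite dimensional space of bounded operators on a real Hilbert space, containing $1$ and closed under adjoints. Let $\mathfrak C$ be the norm closed algebra generated by $\mathcal S$. Denote by $\mathcal S_k$ and $\mathfrak C_k$ the self-adjoint elements of $M_k(\mathcal S)$ and $M_k(\mathfrak C)$. The notation $a\succ0$ means that $a$ is positive and invertible.

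A *representation* is a unital $*$-homomorphism $\pi$ from $\mathfrak C$ to the operators on a real Hilbert space $H_\pi$. It is contractive and preserves positivity of matrices. Every positive linear functional $\varphi$ on $\mathfrak C_k$ has the form

$$\varphi(a)=\langle\pi(a)\xi,\xi\rangle,\qquad \xi=(\xi_1,\dots,\xi_k)\in H_\pi^k. \tag{6}$$

This is the Gelfand–Naimark–Segal construction: $\mathfrak C$ acts by left multiplication on $M_{1,k}(\mathfrak C)$, equipped with the form $\frac12\varphi(r^*r'+r'^*r)$.

If $\sigma$ is a positive functional on $\mathcal S_k$ and $a\in\mathfrak C_k$, then

$$\max\{\varphi(a):\varphi\text{ is a positive extension of }\sigma\}=\inf\{\sigma(w):w\in\mathcal S_k,\ w\succ a\}. \tag{7}$$

This follows from the Hahn–Banach theorem, because the right side is sublinear in $a$ and its linear minorants are exactly the positive extensions of $\sigma$. We call $\varphi$ *optimal for $a$* if it attains the maximum in (7) with $\sigma=\varphi|_{\mathcal S_k}$.

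DEFINITION 2.3. A representation $\pi$ is *maximal* if, for every representation $\rho$ and every isometry $V:H_\pi\to H_\rho$ with $V^*\rho(s)V=\pi(s)$ for all $s\in\mathcal S$, one has $\rho(s)V=V\pi(s)$ for all $s\in\mathcal S$.

The last identity then extends to $\mathfrak C$. Finite direct sums of maximal representations are maximal, as one sees by restricting $V$ to each summand. Put

$$\mathcal Q_k=\{c^*g^{-1}c:\ l\ge1,\ c\in M_{l,k}(\mathcal S),\ g\in\mathcal S_l,\ g\succ0\}.$$

This is a convex cone, since we may stack the matrices $c$ and take the direct sum of the matrices $g$.

LEMMA 2.1. *Let $\varphi$ be given by (6), where $\pi$ is maximal and finite dimensional. For every $a\in\mathfrak C_k$ and $\delta>0$, there are $w\in\mathcal S_k$ and $Q\in\mathcal Q_k$ such that*

$$w-Q\succeq a,\qquad \varphi(w-Q)\le\varphi(a)+\delta .$$

*The same holds for $\varphi=\operatorname{tr}\circ\,\pi$.*

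*Proof.* Let $\omega\in H_\pi^{k+l}$ consist of $\xi$ followed by a basis of $H_\pi$. Put $\sigma=\langle\pi(\cdot)\omega,\omega\rangle$ on $\mathcal S_{k+l}$, and let $\langle\rho(\cdot)\omega',\omega'\rangle$ be any positive extension of $\sigma$. Then

$$\langle\rho(s)\omega'_j,\omega'_i\rangle=\langle\pi(s)\omega_j,\omega_i\rangle\qquad\text{for all }s\in\mathcal S\text{ and all }i,j.$$

Taking $s=1$ shows that $V\omega_j=\omega_j'$ defines an isometry on $H_\pi$. Moreover, $V^*\rho(s)V=\pi(s)$. By maximality, the extension equals $\langle\pi(\cdot)\omega,\omega\rangle$ on $\mathfrak C_{k+l}$.

Hence (7), applied to $a\oplus0$, yields an element of $\mathcal S_{k+l}$ with

$$W=\begin{pmatrix}w&c^*\\c&g\end{pmatrix}\succ a\oplus0,\qquad\sigma(W)\le\varphi(a)+\delta.$$

Put $Q=c^*g^{-1}c$. Taking Schur complements gives $w-Q\succeq a$ and $W\succeq(w-Q)\oplus0$, which proves the first assertion. The functional $\operatorname{tr}\circ\,\pi$ has the form (6) for a finite direct sum of copies of $\pi$. □

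## 3. Semismoothness of Projection Mappings

Let $Y$ be the space of symmetric elements of a $*$-algebra of $N\times N$ matrices, let $K=Y\cap S^N_+$, and let $G:X\to Y$ be affine. For a feasible point $\bar x$, write $\bar G=G(\bar x)$, and let $P\in Y$ be the orthogonal projector onto $\ker\bar G$. The lineality space of the tangent cone $T_K(\bar G)$ is $\{W\in Y:PWP=0\}$. The next two definitions are those of [3, 10].

DEFINITION 3.1. The point $\bar x$ is *nondegenerate* if

$$JG(\bar x)X+\operatorname{lin}T_K(\bar G)=Y. \tag{8}$$

Equivalently, no nonzero $Z\in Y$ with $\bar GZ=0$ is orthogonal to the range of $JG(\bar x)$.

DEFINITION 3.2. A set $C$ is *cone reducible* at $\bar x$ if it coincides near $\bar x$ with $\Theta^{-1}(\mathcal D)$, where $\mathcal D$ is a pointed closed convex cone, $\Theta$ is twice continuously differentiable, $\Theta(\bar x)=0$, and $J\Theta(\bar x)$ is onto.

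The sufficiency of nondegeneracy is due to Goh and Meng. We record it in the form needed below.

PROPOSITION 3.1. *If $\bar x=\Pi_{G^{-1}(K)}(\bar y)$ is nondegenerate, then $\Pi_{G^{-1}(K)}$ is strongly semismooth near $\bar y$.*

*Proof.* The cone $K$ is self-dual in $Y$. The mapping $\Pi_K$ is a restriction of $\Pi_{S^N_+}$, so it is strongly semismooth [18]. Let $\bar\Lambda$ be the multiplier of (1). By [10, Theorem 3.1], it suffices to check that $V(H)=H$ implies $H\perp\operatorname{lin}T_K(\bar G)$ whenever $V\in\partial\Pi_K(\bar\Lambda-\bar G)$.

Differentiate the identity $\Pi_K(U)(\Pi_K(U)-U)=0$ where this is possible, and pass to limits and convex combinations. We obtain

$$V(H)\bar G+\bar\Lambda(V(H)-H)=0.$$

Thus $V(H)=H$ gives $H\bar G=0$, that is, $H=PHP$. □

### 3.1. CASE I: AFFINE MAPPING $G$

We first describe an obstruction to strong semismoothness. Let $G:X\to S^N$ be any affine mapping, with linear part $\mathcal L$, and let $\bar x\in C=G^{-1}(S^N_+)$. A dagger denotes the Moore–Penrose inverse.

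ASSUMPTION 3.1. There are orthogonal projectors $P_1,P_2$ with $P=P_1+P_2$, vectors $u,w,d_1,d_2\in X$, and a matrix $Z=P_1ZP_2$ such that, with $Q=\mathcal L(u)\bar G^\dagger\mathcal L(u)$,

(a) $P\mathcal L(u)P=0$, and $\mathcal L(d_i)P=P_i$ for $i=1,2$;

(b) $P_1QP_1=P_1\mathcal L(w)P_1$;

(c) $\langle Z,\mathcal L(h)\rangle=0$ for all $h\in X$, while $\langle Z,Q\rangle\ne0$.

Condition (c) says that the constraint has curvature in a direction which its linearization cannot reach.

LEMMA 3.1. *Under Assumption 3.1, there are matrices $\Lambda_t\succeq0$, polynomial in $t$, with $\Lambda_0=P_1\neq0$, such that the following hold as $t\downarrow0$.*

(i) *$\langle\Lambda_t,G(\bar x+tu)\rangle=O(t^2)$.*

(ii) *There are points $x_t=\bar x+tu+r_t\in C$ with*

$$r_t=O(t^{4/3}),\qquad\langle\Lambda_t,G(x_t)\rangle=O(t^{8/3}). \tag{9}$$

(iii) *Every family of points of $C$ satisfying (9) has $\liminf\|r_t\|/t^{4/3}>0$.*

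*Proof.* Put $P'=I-P$, $U_t=I-t\bar G^\dagger\mathcal L(u)P$ and $\Lambda_t=U_tP_1U_t^T$. The matrix $U_t$ is invertible. For $x=\bar x+tu+r$ with $\|r\|\le t$, let $M=U_t^TG(x)U_t$. Then $\langle\Lambda_t,G(x)\rangle=\operatorname{tr}(P_1MP_1)$. Multiplying out and using $P\mathcal L(u)P=0$, we get

$$\begin{aligned}P'MP'&=\bar G+O(t),\\ P'MP&=P'\mathcal L(r)P+O(t^2),\\ PMP&=P(\mathcal L(r)-t^2Q)P+O\big(t\|P'\mathcal L(r)P\|+t^3\big).\end{aligned} \tag{10}$$

Taking $r=0$ gives (i).

For (ii), let $B=P_1(\mathcal L(w)-Q)P_2$, fix $\kappa>\|B\|^2$, and take

$$r_t=t^2w+\kappa t^{8/3}d_1+t^{4/3}d_2.$$

By (a), $P'\mathcal L(r_t)P=O(t^2)$. By (b) and (10), the Schur complement of $P'MP'$ in $M$ is

$$\begin{pmatrix}\kappa t^{8/3}I+O(t^3)&t^2B+O(t^3)\\t^2B^T+O(t^3)&t^{4/3}I+O(t^2)\end{pmatrix}.$$

This matrix is positive definite for small $t$. So $x_t\in C$, and (9) follows from (10).

For (iii), (c) and (10) give $\langle Z,M\rangle=-t^2\langle Z,Q\rangle+O(t^{7/3})$. Since $M\succeq0$, there are constants $c_1,c_2>0$ such that

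$$c_1t^4\le\|P_1MP_2\|^2\le\operatorname{tr}(P_1MP_1)\operatorname{tr}(P_2MP_2)\le c_2t^{8/3}(\|r_t\|+t^2).$$

The assertion follows. □

We write $\asymp$ when the ratio of two quantities stays between positive constants.

PROPOSITION 3.2. *Under Assumption 3.1, there are $\bar y,h\in X$ with $\Pi_C(\bar y)=\bar x$ and*

$$\|\Pi_C(\bar y+th)-\bar x-tu\|\asymp t^{4/3}\qquad(t\downarrow0). \tag{11}$$

*Hence $\Pi_C$ is not $p$-order semismooth at $\bar y$ for any $p>1/3$. Moreover, $C$ is not cone reducible at $\bar x$.*

*Proof.* Write $\Lambda_t=P_1+t\Lambda'+O(t^2)$, and put $\bar y=\bar x-\mathcal L^*P_1$ and $h=u-\mathcal L^*\Lambda'$. Up to a term independent of $x$, the function $\frac12\|x-\bar y-th\|^2$ equals

$$\tfrac12\|x-q_t\|^2+\langle\Lambda_t,G(x)\rangle,\qquad q_t=\bar y+th+\mathcal L^*\Lambda_t=\bar x+tu+O(t^2).$$

Both summands are nonnegative on $C$. By Lemma 3.1(ii), the minimum of their sum is $O(t^{8/3})$. So the minimizers satisfy (9), and Lemma 3.1(iii) gives (11). In particular, $\Pi_C(\bar y)=\bar x$ and $\Pi_C'(\bar y;h)=u$, and (4) fails for $p>1/3$.

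For the last assertion, put $W(v)=P(\mathcal L(v)-Q)P$. Given $\delta>0$, choose $\kappa$ so large that $W(v_\delta)$ is positive definite on $\ker\bar G$, where $v_\delta=w+\delta d_1+\kappa d_2$. By (10), applied to $\pm u$, we have $\bar x\pm tu+t^2v_\delta\in C$ for small $t$.

Suppose that $\Theta$ and $\mathcal D$ are as in Definition 3.2, and write $J=J\Theta(\bar x)$. Then $\pm Ju\in\mathcal D$, so $Ju=0$. Since $J$ is onto, there is $v_0$ such that

$$\Theta(\bar x+tu+t^2v)=t^2J(v-v_0)+o(t^2)\quad\text{for every }v.$$

Surjectivity also gives $\operatorname{dist}(x,C)=O(\operatorname{dist}(\Theta(x),\mathcal D))$ near $\bar x$. Hence $C$ contains points $\bar x+tu+t^2v_0+o(t^2)$, and (10) yields $W(v_0)\succeq0$.

Furthermore, $J(v_\delta-v_0)\in\mathcal D$. Thus $v_\delta-v_0\in T_C(\bar x)$, which implies $W(v_0)\preceq W(v_\delta)$. It follows that $0\preceq P_1W(v_0)P_1\preceq\delta P_1$ for every $\delta>0$. Therefore $P_1W(v_0)=0$, and $\langle Z,Q\rangle=-\langle Z,W(v_0)\rangle=0$. This contradicts (c). □

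We now turn to matrix variables. Let $\mathcal A:E\to\mathbb R^{n\times n}$ be $*$-linear, and put

$$G(x)=I+\mathcal A(x),\qquad C_k=\{x\in X_k:G(x)\succeq0\}. \tag{12}$$

Every strictly feasible inequality $I_k\otimes A_0+\mathcal A(x)\succeq0$ takes this form after a translation and a congruence. A real matrix $R$ is identified with $R\otimes I_n$ where appropriate.

Let $\mathfrak A$ be the $*$-algebra generated by $I$ and $\mathcal A(E)$. Let $Y_k$ be the space of symmetric elements of $M_k(\mathfrak A)$, and let $K_k=Y_k\cap S^{kn}_+$. Nondegeneracy always refers to $G:X_k\to Y_k$ and $K_k$. If $\mathfrak A=\mathbb R^{n\times n}$, then $K_k=S^{kn}_+$. In general, this choice takes account of the block structure of $G$.

DEFINITION 3.3. A nonzero central projector $e\in\mathfrak A$ is *redundant* if $(I-I_k\otimes e)G(x)\succeq0$ implies $G(x)\succeq0$ for all $k$ and all $x\in X_k$. The mapping $G$ is *reduced* if there is no redundant projector.

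If $\mathcal A\neq0$, we can make $G$ reduced by deleting redundant blocks one at a time. This does not change the sets $C_k$; compare the minimal pencils of [11].

Let $G$ be reduced. The algebra generated by $\mathcal A(E)$ alone is an ideal $(I-e)\mathfrak A$. Here $e=0$, since otherwise $e$ would be redundant. Hence the space

$$\mathcal S=\{(\alpha I+\mathcal A(a))\oplus\alpha:\ \alpha\in\mathbb R,\ a\in E\}$$

generates $\mathfrak C=\mathfrak A\oplus\mathbb R$. Let $\pi:\mathfrak C\to\mathfrak A$ be the first coordinate. The next lemma is a form of Arveson's boundary theorem [1], and its proof uses the idempotent argument of [5].

LEMMA 3.2. *If $G$ is reduced, then $\pi$ is maximal.*

*Proof.* Let $\rho$ and $V$ be as in Definition 2.3. The orthogonal projection $\mathcal E:\mathbb R^{n\times n}\to\mathfrak A$ preserves the trace. It is also completely positive, that is, positive on matrices of every size, because each $K_k$ is self-dual in $Y_k$. Thus

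$$\Phi(a\oplus\alpha)=\mathcal E\big(V^*\rho(a\oplus\alpha)V\big)\oplus\alpha$$

is a unital, $*$-linear, completely positive mapping of $\mathfrak C$. It fixes $\mathcal S$ pointwise and preserves the last coordinate. Its powers are bounded. A cluster point $\Psi$ of their averages has the same properties and satisfies $\Psi\Phi=\Psi=\Psi^2$.

Put $\beta(a,b)=\Psi\big(\Psi(a^*b)-\Psi(a)^*\Psi(b)\big)$. Apply $\Psi$ to the matrix $(1,a_1,a_2)^*(1,a_1,a_2)$, take the Schur complement of the first entry, and apply $\Psi$ again. This shows that $[\beta(a_i,a_j)]_{i,j=1}^2\succeq0$. For $s\in\mathcal S$ we have $\beta(s,s)=0$. Hence $\beta(s,b)=0$ for all $b$, that is,

$$\Psi(s^*b)=\Psi(s^*\Psi(b)).$$

So $\ker\Psi$ is a left ideal. Being closed under adjoints, it is an ideal, and it has the form $e\mathfrak A\oplus0$.

If $(I-I_k\otimes e)G(x)\succeq0$, then

$$G(x)\oplus I_k=\Psi\big((I-I_k\otimes e)G(x)\oplus I_k\big)\succeq0.$$

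Since $G$ is reduced, $e=0$. Thus $\Psi$ is injective, and $\Phi$ is the identity.

Finally, for $s\in\mathcal S$, the operator $F=\rho(s)V-V\pi(s)$ satisfies $F^*F=V^*\rho(s^*s)V-\pi(s^*s)$. Hence $\mathcal E(F^*F)=0$, and taking the trace gives $F=0$. □

The following consequence says that any prescribed curvature term can be produced by enlarging the matrices.

PROPOSITION 3.3. *Let $G$ be reduced, let $\hat x\in C_k$, and let $\hat P$ be the projector onto $\ker G(\hat x)$. For every $a\in Y_k$, there are $l\le kn^2$, $z\in X_l$, $b\in M_{l,k}(E)$ and $\hat w\in X_k$ such that $G(z)\succ0$ and*

$$\hat P\mathcal A(b)^TG(z)^{-1}\mathcal A(b)\hat P=\hat P(\mathcal A(\hat w)+a)\hat P. \tag{13}$$

*Proof.* By Lemma 3.2, we may apply Lemma 2.1 with $\varphi=\operatorname{tr}\circ\,\pi$. A positive semidefinite matrix with small trace has small norm. So the convex set $\pi(\mathcal S_k-\mathcal Q_k)$ is dense in $Y_k$, and therefore equals $Y_k$. Representing $-a$ in this way, we obtain

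$$\pi(c^*g^{-1}c)=\pi(w)+a$$

with $w\in\mathcal S_k$, $c\in M_{l,k}(\mathcal S)$ and $0\prec g\in\mathcal S_l$.

The last coordinate of $g$ is a real matrix $\Gamma\succ0$. Replacing $(c,g)$ by $(\Gamma^{-1/2}c,\Gamma^{-1/2}g\Gamma^{-1/2})$, we may assume that $\pi(g)=G(z)$. Write $\pi(c)=R+\mathcal A(b')$ and $\pi(w)=W+\mathcal A(w')$, where $R$ is real, $W$ is real symmetric and $w'\in X_k$. Since $\mathcal A(\hat x)\hat P=-\hat P$, equation (13) holds with

$$b=b'-R\hat x,\qquad\hat w=w'-\tfrac12(W\hat x+\hat xW).$$

It remains to bound $l$. The matrix $F=G(z)^{-1}\mathcal A(b)$ is a sum of $n^2$ tensor products of real $l\times k$ matrices with $n\times n$ matrix units. These real matrices have $kn^2$ columns in all. Hence there is a real matrix $O$, with at most $kn^2$ orthonormal columns, such that $OO^TF=F$. Then $G(O^TzO)O^TF=\mathcal A(O^Tb)$. So replacing $(z,b)$ by $(O^TzO,O^Tb)$ leaves the left side of (13) unchanged. □

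We can now prove the first main result.

THEOREM 3.1. *Let the mapping $G$ in (12) be reduced. The following statements are equivalent.*

(i) *For every $k$, every point of $C_k$ is nondegenerate.*

(ii) *For every $k$, $\Pi_{C_k}$ is strongly semismooth on $X_k$.*

(iii) *For infinitely many $k$, $\Pi_{C_k}$ is at each point $p$-order semismooth for some $p>1/3$.*

(iv) *For every $k$, $C_k$ is cone reducible at each of its points.*

*If $C_k$ has a degenerate point, then for every $j\ge2k(n^2+1)$ the projection $\Pi_{C_j}$ satisfies (11) along some ray.*

*Proof.* Proposition 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. For (i)⇒(iv), let $\Theta(x)\in PY_kP$ be the Schur complement of $P'G(x)P'$ in $G(x)$. This mapping is analytic near $\bar x$ and vanishes at $\bar x$. Its derivative $h\mapsto P\mathcal A(h)P$ is onto by (8), and $C_k$ is given near $\bar x$ by $\Theta(x)\succeq0$.

Now let $x^0\in C_k$ be degenerate, and let $P_0$ be the projector onto $\ker G(x^0)$. There is a nonzero $Z_0=P_0Z_0P_0\in Y_k$ orthogonal to $\mathcal A(X_k)$. Being symmetric, $Z_0$ is also orthogonal to $\mathcal A(M_k(E))$. Apply Proposition 3.3 to

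$$\hat x=x^0\oplus x^0,\qquad a=\begin{pmatrix}0&Z_0\\Z_0&0\end{pmatrix}.$$

This gives $l\le2kn^2$ and $z,b,\hat w$. In $X_{2k+l}$, put

$$\bar x=\hat x\oplus z,\qquad u=\begin{pmatrix}0&b^*\\b&0\end{pmatrix},\qquad w=\hat w\oplus0,$$

$$d_1=-(x^0\oplus0\oplus0),\qquad d_2=-(0\oplus x^0\oplus0).$$

Let $P_1=P_0\oplus0\oplus0$ and $P_2=0\oplus P_0\oplus0$. Let $Z$ have the block $Z_0$ in position $(1,2)$ and zeros elsewhere.

Condition (a) of Assumption 3.1 follows from the form of $u$ and from $\mathcal A(x^0)P_0=-P_0$. By (13), $PQP=P\mathcal A(w)P+(a\oplus0)$. This gives (b), and it gives (c) with $\langle Z,Q\rangle=\|Z_0\|^2$. Proposition 3.2 and (5) now prove the last assertion, and show that (iii) and (iv) fail. □

### 3.2. CASE II: GENERAL MATRIX CONVEX SETS

We now drop the constraint function. Let $(C_l)$ be a matrix convex set, and suppose for the moment that $0\in C_1$. Then $R^TC_kR\subseteq C_l$ for every real contraction $R$. To see this, compress $x\oplus0$ by the isometry with blocks $R$ and $(I-R^TR)^{1/2}$. Hence the tangent cones $T_l=T_{C_l}(0)$ satisfy $R^TT_kR\subseteq T_l$ for all real $R$.

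The following is the real form of the representation theorem of [5].

LEMMA 3.3. *There is a $*$-linear mapping $\mathcal A$ from $E$ to the bounded operators on a real Hilbert space, with $1\in\mathcal A(E)$, such that*

$$T_l=\{x\in X_l:\mathcal A(x)\succeq0\}\quad\text{for all }l. \tag{14}$$

*Proof.* Averaging an interior point of $T_2$ over the signed permutation matrices gives an interior point $e_0\oplus e_0$. So for each $a\in E$ there is $\mu_a>0$ with

$$\begin{pmatrix}\mu_ae_0&a\\a^*&\mu_ae_0\end{pmatrix}\in T_2.$$

Each $\sigma$ in the dual cone of some $T_l$ can be written as $\sigma(x)=\sum_{i,j}B_\sigma(x_{ij})_{ij}$, where $B_\sigma:E\to\mathbb R^{l\times l}$ is $*$-linear. The quadratic form of $B_\sigma(x)$ is $R\mapsto\sigma(R^TxR)$. Hence $x\in T_k$ if and only if $B_\sigma(x)\succeq0$ for all such $\sigma$.

Applying $B_\sigma$ to the displayed matrix shows that

$$B_\sigma(a)=B_\sigma(e_0)^{1/2}A_\sigma(a)B_\sigma(e_0)^{1/2},$$

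where $A_\sigma(a)$ acts on the range of $B_\sigma(e_0)$ and has operator norm at most $\mu_a$. The direct sum $\mathcal A$ of all the mappings $A_\sigma$ satisfies (14), and $\mathcal A(e_0)=1$. □

We apply Section 2 to $\mathcal S=\mathcal A(E)$, which we also identify with $(\ker\mathcal A)^\perp\subseteq E$. If $v\in\mathcal S_l$ and $v\succ0$, then $v$ is interior to $T_l$, and so $tv\in C_l$ for small $t>0$.

Let $s_1,\dots,s_d$ be a basis of $\mathcal S$. For a given $k$, let $c_0\in M_{dk,k}(\mathcal S)$ have one row for each pair $(i,j)$, with $s_i$ in position $j$ and zeros elsewhere. Put $Q_0=c_0^*c_0\in\mathcal Q_k$. In the notation of (6), put

$$L(\pi,\xi)=\operatorname{span}\{\pi(s_i)\xi_j:\ 1\le i\le d,\ 1\le j\le k\}.$$

This space contains every $\xi_j$ and has dimension at most $dk$. Note that $\varphi(Q_0)=\sum_{i,j}\|\pi(s_i)\xi_j\|^2$. The next lemma turns the regularity of the projection into an algebraic property.

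LEMMA 3.4. *Suppose that every $\Pi_{C_l}$ satisfies (4) with $p=1$ at every point. Let $Q\in\mathcal Q_k$ and $\theta>0$. If $\varphi=\langle\pi(\cdot)\xi,\xi\rangle$ is optimal for $Q+\theta Q_0$, then $L(\pi,\xi)$ is invariant under $\pi(\mathfrak C)$.*

*Proof.* Write $Q+\theta Q_0=c^*g^{-1}c$, where $c\in M_{l,k}(\mathcal S)$ contains the rows of $\sqrt\theta\,c_0$ and $g$ has the identity as the corresponding direct summand. We shall prove that

$$\pi(b^*g^{-1}c)\xi\in L(\pi,\xi)\quad\text{for every }b\in M_{l,1}(\mathcal S). \tag{15}$$

Columns $b$ with a single nonzero entry then give $\pi(s)\pi(s_i)\xi_j\in L(\pi,\xi)$ for all $s\in\mathcal S$, which proves the lemma.

We work in $X_{k+1+l}$, with blocks of sizes $k$, $1$ and $l$, and write $C=C_{k+1+l}$ and $\Pi=\Pi_C$. For $0<t\le1$, put

$$\eta=-\pi(g^{-1}c)\xi,\qquad\omega_t=(\xi,0,t\eta),\qquad D_t=\operatorname{diag}(tI_k,\,t^{1/2},\,I_l).$$

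The linear functional $\lambda_t(x)=\langle\pi(\mathcal A(x))\omega_t,\omega_t\rangle$ is nonnegative on $C$. We regard it as a vector $\lambda_t=\lambda_0+t\lambda'+t^2\lambda''$. Since $D_t\omega_t=t\omega_1$,

$$\lambda_t(tD_tvD_t)=t^3\lambda_1(v)\quad\text{for all }v. \tag{16}$$

For any $q$, we have

$$\Pi(q-\lambda_t)=\operatorname*{argmin}_{x\in C}\big\{\tfrac12\|x-q\|^2+\lambda_t(x)\big\}. \tag{17}$$

Choose $\kappa_0$ so that $v^0=\begin{pmatrix}\kappa_0&b^*\\b&g\end{pmatrix}\succ0$, and put

$$q_t=tD_t(0\oplus v^0)D_t,\qquad x_t=\Pi(q_t-\lambda_t).$$

First, we show that

$$x_t=q_t+O(t^2). \tag{18}$$

Let $\bar y=-\lambda_0$, so that $\Pi(\bar y)=0$. Fix $t$ and let $\alpha\downarrow0$. Then $\alpha q_t\in C$ and $\lambda_{\alpha t}(\alpha q_t)=O(\alpha^3)$. By (17),

$$\Pi(\alpha q_t-\lambda_{\alpha t})=\alpha q_t+O(\alpha^{3/2}).$$

The argument on the left is $\bar y+\alpha(q_t-t\lambda')+O(\alpha^2)$. Hence $\Pi'(\bar y;q_t-t\lambda')=q_t$. Since $q_t-t\lambda'=O(t)$ and $\Pi$ is nonexpansive, the expansion (4) at $\bar y$ gives (18).

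Next, we show that

$$\lambda_t(x_t)=o(t^3). \tag{19}$$

Let $\delta>0$. By (7) and the optimality of $\varphi$, there is $w\in\mathcal S_k$ with $w\succ c^*g^{-1}c$ and $\varphi(w-c^*g^{-1}c)<\delta$. For large $\kappa$,

$$v^1=\begin{pmatrix}w&0&c^*\\0&\kappa&b^*\\c&b&g\end{pmatrix}\succ0,\qquad\lambda_1(v^1)=\varphi(w-c^*g^{-1}c)<\delta.$$

For small $t$ we have $tv^1\in C$. Since $D_t$ is a contraction, $tD_tv^1D_t\in C$ as well. This point differs from $q_t$ by $O(t^2)$. So (16) and (17) give $\lambda_t(x_t)\le\delta t^3+O(t^4)$, and (19) follows.

Finally, consider the positive operators

$$W_t=\pi\big(\mathcal A(t^{-1}D_t^{-1}x_tD_t^{-1})\big).$$

By (18), the block $(W_t)_{22}$ is bounded and $(W_t)_{23}\to\pi(b^*)$. By (16) and (19), $\langle W_t\omega_1,\omega_1\rangle\to0$. The Cauchy–Schwarz inequality for $W_t$ gives

$$\|(W_t)_{21}\xi+(W_t)_{23}\eta\|^2\le\|(W_t)_{22}\|\,\langle W_t\omega_1,\omega_1\rangle\to0.$$

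Thus $(W_t)_{21}\xi\to\pi(b^*g^{-1}c)\xi$. The vectors $(W_t)_{21}\xi$ belong to the finite dimensional space $L(\pi,\xi)$, and so does their limit. This is (15). □

The second main result applies at every point of a matrix convex set.

THEOREM 3.2. *Let $(C_k)$ be a matrix convex set in the sense of Definition 2.2. Suppose that $\Pi_{C_k}$ is strongly semismooth on $X_k$ for infinitely many $k$. Then, for every $k$ and every $\bar x\in C_k$, there are a $*$-algebra $\mathfrak B$, possibly zero, and a surjective $*$-linear mapping $\mathcal B:M_k(E)\to\mathfrak B$ such that*

$$T_{C_k}(\bar x)=\{h\in X_k:\mathcal B(h)\succeq0\}.$$

*The same formula, with $\mathcal B$ applied blockwise, holds at $\bar x\oplus\cdots\oplus\bar x$. In particular, every tangent cone is linearly isomorphic to a product of a subspace and finitely many semidefinite cones over $\mathbb R$, $\mathbb C$ or $\mathbb H$.*

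*Proof.* By (5), the expansion (4) holds with $p=1$ for all sizes. Replace $E$ by $M_k(E)$ and $C_l$ by $C_{kl}-I_l\otimes\bar x$. We may then assume that $k=1$ and $\bar x=0$, so Lemmas 3.3 and 3.4 apply. If $\mathcal S=\{0\}$, take $\mathfrak B=\{0\}$. Otherwise we proceed in three steps.

*Step 1. Every positive functional $\sigma$ on $\mathcal S_l$ has the form (6) with $\pi$ maximal and finite dimensional.*

Let $\varphi=\langle\pi(\cdot)\xi,\xi\rangle$ be an extension of $\sigma$ that is optimal for $Q_0$. By Lemma 3.4, we may restrict $\pi$ and assume that $H_\pi=L(\pi,\xi)$. Let $\rho$ and $V$ be as in Definition 2.3. Then $\psi=\langle\rho(\cdot)V\xi,V\xi\rangle$ also extends $\sigma$, and

$$\psi(Q_0)=\sum_{i,j}\|\rho(s_i)V\xi_j\|^2\ge\sum_{i,j}\|V^*\rho(s_i)V\xi_j\|^2=\varphi(Q_0).$$

So $\psi$ is optimal too, and equality holds. This means that $\rho(s_i)V\xi_j=V\pi(s_i)\xi_j$, and hence $L(\rho,V\xi)=VH_\pi$. By Lemma 3.4, this space is invariant under $\rho$. Therefore $\rho(s)V=VV^*\rho(s)V=V\pi(s)$ for $s\in\mathcal S$.

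*Step 2. If $\pi$ is maximal and finite dimensional, then $\dim\pi(\mathfrak C)\le d$.*

Suppose not. Choose $z_0,\dots,z_d\in\mathfrak C$ whose images under $\pi$ are orthonormal for the trace scalar product. Put

$$a_{ij}=\tfrac12(z_i^*z_j+z_j^*z_i),\qquad\varphi=\operatorname{tr}\circ\,\pi\ \text{ on }\mathfrak C_1.$$

Then $[\varphi(a_{ij})]$ is the identity matrix. Fix $0<\delta<1/(2d+2)$, and let $(a_\nu)$ be the finite list of the elements $\pm a_{ij}$. Lemma 2.1 gives $w_\nu\in\mathcal S_1$ and $Q^\nu\in\mathcal Q_1$ with

$$w_\nu-Q^\nu\succeq a_\nu,\qquad\varphi(w_\nu-Q^\nu)\le\varphi(a_\nu)+\delta.$$

Choose $\theta>0$ with $\theta\varphi(1)\|Q_0\|\le\delta$. Let $\Omega$ be the set of positive functionals on $\mathfrak C_1$ that agree with $\varphi$ on $\mathcal S_1$. It is convex and weak$^*$ compact. By the minimax theorem, the function

$$F(\psi,\mu)=\sum_\nu\mu_\nu\big(\psi(Q^\nu)-\varphi(Q^\nu)\big)+\theta\psi(Q_0)$$

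has a saddle point $(\psi,\mu)$, where $\psi$ maximizes over $\Omega$ and $\mu$ minimizes over the unit simplex. Its value is at least $F(\varphi,\mu)\ge0$. Hence $\psi(Q^\nu)\ge\varphi(Q^\nu)-\delta$ for all $\nu$, and

$$\psi(a_\nu)\le\psi(w_\nu-Q^\nu)\le\varphi(w_\nu-Q^\nu)+\delta\le\varphi(a_\nu)+2\delta.$$

So each entry of $[\psi(a_{ij})]$ is within $2\delta$ of the corresponding entry of the identity. By the choice of $\delta$, this matrix is nonsingular.

On the other hand, $\psi$ is optimal for $\sum_\nu\mu_\nu Q^\nu+\theta Q_0$. Write $\psi=\langle\rho(\cdot)\xi,\xi\rangle$. By Lemma 3.4, the $d+1$ vectors $\rho(z_i)\xi$ lie in $L(\rho,\xi)$, which has dimension at most $d$. Their Gram matrix is $[\psi(a_{ij})]$, a contradiction.

*Step 3. Construction of $\mathfrak B$.*

By Steps 1 and 2, we can choose a finite dimensional maximal representation $\pi$ for which $\dim\pi(\mathfrak C)$ is largest. If $\pi'$ is another finite dimensional maximal representation, then so is $\pi\oplus\pi'$. The choice of $\pi$ therefore gives $\ker\pi\subseteq\ker\pi'$.

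Let $s\in\mathcal S_l$ satisfy $\pi(s)\succeq0$. Then $\pi(s)=\pi(r^*r)$ for some $r\in M_l(\mathfrak C)$, so $\pi'(s)\succeq0$ for every such $\pi'$. By Step 1, every positive functional is nonnegative at $s$. Hence $s\succeq0$.

Applying this to $\pm\begin{pmatrix}0&s\\s^*&0\end{pmatrix}$ shows that $\pi$ is injective on $\mathcal S$. Step 2 now gives $\pi(\mathcal S)=\pi(\mathfrak C)$. In view of (14), the theorem holds with $\mathfrak B=\pi(\mathfrak C)$ and $\mathcal B=\pi\circ\mathcal A$. □

For cones we obtain a complete classification.

COROLLARY 3.1. *Let $(C_k)$ be a matrix convex set consisting of cones. Then $\Pi_{C_k}$ is strongly semismooth for all $k$ if and only if there is a $*$-linear mapping $\mathcal B$ of $E$ onto a $*$-algebra $\mathfrak B$ such that*

$$C_k=\{x\in X_k:\mathcal B(x)\succeq0\}\quad\text{for all }k.$$

*If there is no such mapping, strong semismoothness fails for every large $k$.*

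*Proof.* Necessity and the last assertion follow from Theorem 3.2 at $\bar x=0\in C_1$. Conversely, if $\mathcal B$ is onto, then every point is nondegenerate, and Proposition 3.1 applies. □

COROLLARY 3.2. *Let $(C_k)$ be a matrix convex set consisting of cones. Suppose that $C_2$ is invariant under the partial transposition $(x_{ij})\mapsto(x_{ji})$ and that $C_1$ is not polyhedral. Then $\Pi_{C_k}$ fails to be strongly semismooth for every large $k$.*

*Proof.* Suppose that $\mathcal B$ and $\mathfrak B$ are as in Corollary 3.1, and let $a\in\mathfrak B$. Partial transposition of $\begin{pmatrix}I&a\\a^T&a^Ta\end{pmatrix}\succeq0$ gives $a^Ta\succeq aa^T$. Comparing traces shows that $a$ is normal. For an orthogonal projector $e\in\mathfrak B$, the matrices $ea(I-e)$ and $(I-e)ae$ are then normal with square zero, so they vanish. Thus all such projectors are central, and the symmetric elements of $\mathfrak B$ commute. This makes $C_1$ polyhedral, a contradiction. □

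The invariance is automatic when all variables are real symmetric. It also holds for the cones of separable matrices, of positive semidefinite matrices with positive partial transpose, and of block positive matrices on $\mathbb C^k\otimes\mathbb C^r$. In these three cases $C_1$ is the complex semidefinite cone of order $r$. So, for fixed $r\ge2$ and all large $k$, none of them has a strongly semismooth projection.

## 4. Second-Order Cone

Let $\mathcal K^n=\{(z,\tau)\in\mathbb R^n\times\mathbb R:\|z\|\le\tau\}$. Its projection is strongly semismooth for every $n$. Theorem 3.2 determines when this property can be extended to matrix variables.

THEOREM 4.1. *Let $n\ge2$. There exists a matrix convex set, over some space $E$, with $C_1$ linearly isomorphic to $\mathcal K^n$ and with all $\Pi_{C_k}$ strongly semismooth if and only if $n\in\{2,3,5\}$.*

*Proof.* Suppose that such a set exists. By Theorem 3.2 at the vertex, the pointed cone $\mathcal K^n$ is isomorphic to a product of semidefinite cones. All nonzero proper faces of $\mathcal K^n$ are rays, so the orders of the factors add up to two. Since $n\ge2$, there is a single factor of order two. Its dimension $n+1$ is $3$, $4$ or $6$.

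Conversely, take $E=\mathbb F^{2\times2}$ with $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$, and let $C_k$ be the semidefinite cone of order $2k$ over $\mathbb F$. Corollary 3.1 applies. □

For sets that are not cones, both alternatives in Theorem 3.1 occur. The following criterion supplies nondegenerate examples.

PROPOSITION 4.1. *In (12), suppose that $I\notin\mathcal A(E)$. Suppose also that the orthogonal complement of $\mathbb RI+\mathcal A(E)$ in $\mathfrak A$ is zero or is spanned by an invertible matrix $F$. Then every point of every $C_k$ is nondegenerate.*

*Proof.* Let $Z\in Y_k$ be orthogonal to $\mathcal A(X_k)$, with $G(x)Z=0$. Each block $Z_{ij}$ is orthogonal to $\mathcal A(E)$. Taking the trace of each block of $G(x)Z$ gives $\operatorname{tr}Z_{ij}=0$.

If $Z\ne0$, it follows that $Z=W\otimes F$ for a nonzero real matrix $W$. Hence $G(x)(W\otimes I)=0$. A unit vector $\zeta$ in the range of $W$ then satisfies $I+\mathcal A(\zeta^Tx\zeta)=0$. This contradicts $I\notin\mathcal A(E)$. □

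The next two examples have real symmetric variables. For $k=1$, both describe the unit disc, which is the base of $\mathcal K^2$.

EXAMPLE 4.1. Consider the inequality

$$\begin{pmatrix}I+X_1&X_2\\X_2&I-X_1\end{pmatrix}\succeq0.$$

Here $\mathfrak A=\mathbb R^{2\times2}$, and $F$ is a nonzero skew-symmetric matrix. By Propositions 4.1 and 3.1, the projection is strongly semismooth for every size. □

EXAMPLE 4.2. Consider $X_1^2+X_2^2\preceq I$, that is,

$$\begin{pmatrix}I&X_1&X_2\\X_1&I&0\\X_2&0&I\end{pmatrix}\succeq0.$$

The coefficient matrices $A_1,A_2$ generate $\mathbb R^{3\times3}$, so $G$ is reduced. At the points $(\pm1,0)\in C_1$, the kernel of $G$ is spanned by $\omega_\pm=(1,\mp1,0)^T$. We have $\omega_+^TA_i\omega_-=0$ for $i=1,2$. Hence $(1,0)\oplus(-1,0)\in C_2$ is degenerate. By Theorem 3.1, for every $k\ge40$ there is a point at which the projection is not $p$-order semismooth for any $p>1/3$. □

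## 5. Maximum Eigenvalue Problem

For $A_0\in S^n$ and a $*$-linear mapping $\mathcal A:E\to\mathbb R^{n\times n}$, let

$$f_k(x)=\lambda_{\max}\big(I_k\otimes A_0+\mathcal A(x)\big),\qquad x\in X_k.$$

The function $f_1$ is the one studied in [10]. Fix $\epsilon>0$. The Moreau–Yosida regularization of a convex function $f:X\to\mathbb R$ is

$$\hat f_\epsilon(y)=\min_{x\in X}\Big\{f(x)+\frac\epsilon2\|x-y\|^2\Big\}. \tag{20}$$

If $x(y)$ denotes the minimizer, then $\nabla\hat f_\epsilon(y)=\epsilon(y-x(y))$.

We first carry the obstruction of Section 3.1 over to (20). Suppose that the epigraph of $f$ is given by

$$\hat G(x,\tau):=G(x)+(\tau-\bar\tau)\Delta\succeq0, \tag{21}$$

where $G$ is affine, $\bar\tau\in\mathbb R$ and $\Delta\succ0$.

LEMMA 5.1. *Suppose that $\hat G$ satisfies Assumption 3.1 at $(\bar x,\bar\tau)$ with a direction of the form $(u,0)$. Then there are $\bar y$ and $h$ such that $x(\bar y)=\bar x$ and*

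$$\|x(\bar y+th)-\bar x-tu\|\asymp t^{4/3}\qquad(t\downarrow0).$$

*Proof.* Take $\Lambda_t$ from Lemma 3.1, and put

$$\ell_t(x,\tau)=\frac{\langle\Lambda_t,\hat G(x,\tau)\rangle}{\langle\Lambda_t,\Delta\rangle}=\tau+\langle\gamma_t,x\rangle+\beta_t,$$

where $\gamma_t=\gamma_0+t\gamma'+O(t^2)$. Let $\bar y=\bar x-\gamma_0/\epsilon$ and $h=u-\gamma'/\epsilon$. Write $x_t=x(\bar y+th)=\bar x+tu+r_t$ and $\tau_t=f(x_t)$. Completing the square shows that $(x_t,\tau_t)$ minimizes

$$\frac\epsilon2\|x-q_t\|^2+\ell_t(x,\tau),\qquad q_t=\bar y+th+\gamma_t/\epsilon=\bar x+tu+O(t^2),$$

over the epigraph. Both terms are nonnegative there. By Lemma 3.1(ii), $r_t=O(t^{4/3})$ and $\ell_t(x_t,\tau_t)=O(t^{8/3})$.

Lemma 3.1(i) gives $\ell_t(\bar x+tu,\bar\tau)=O(t^2)$. Subtracting, we get $\tau_t-\bar\tau=O(\|r_t\|+t^2)$. So $(x_t,\tau_t)$ satisfies (9), and Lemma 3.1(iii) yields the lower bound for $\|r_t\|$. □

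EXAMPLE 5.1. The obstruction already occurs for an ordinary function of two variables:

$$f(x_1,x_2)=\lambda_{\max}\begin{pmatrix}0&0&x_1\\0&-x_2&x_1\\x_1&x_1&-1\end{pmatrix}.$$

Take $\Delta=I$ and $(\bar x,\bar\tau)=0$. Assumption 3.1 holds with the direction $(1,0,0)$, with $w=d_1=(0,-1,1)$ and $d_2=(0,1,0)$, and with $P_1,P_2,Z$ the matrix units in positions $(1,1)$, $(2,2)$ and $(1,2)$. Hence $\nabla\hat f_\epsilon$ is not strongly semismooth. □

### 5.1. SEMISMOOTHNESS OF SOLUTION MAPPINGS

Fix a level $\bar\tau>\lambda_{\max}(A_0)$. After a translation, any level above $\inf f_1$ is of this kind. Put $D=\bar\tau I-A_0$. The epigraph of $f_k$ has the form (21) with

$$G(x)=I-(I_k\otimes D^{-1/2})\mathcal A(x)(I_k\otimes D^{-1/2}),\qquad\Delta=I_k\otimes D^{-1}.$$

Let $\mathfrak A$, $Y_k$ and $K_k$ be associated with this mapping $G$ as in Section 3.1.

ASSUMPTION 5.1. The mapping $G$ is reduced, and $A_0\in\mathfrak A$.

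Under this assumption, $\hat G$ takes its values in $Y_k$, and nondegeneracy of $\hat G$ refers to $K_k$. The assumption holds if $\mathcal A\ne0$ and $\mathfrak A=\mathbb R^{n\times n}$. In that case, nondegeneracy of $\hat G$ is exactly the condition used in [10, Section 5]. If $A_0=0$ and $\mathcal A\neq0$, the assumption can be met by deleting redundant blocks, which does not change $\max\{f_k,0\}$.

THEOREM 5.1. *Let Assumption 5.1 hold, and let $x_k(\cdot)$ be the solution mapping of (20) for $f=f_k$. The following statements are equivalent.*

(i) *For every $k$, $\hat G$ is nondegenerate at each point $(x,\bar\tau)$ with $f_k(x)=\bar\tau$.*

(ii) *For every $k$, $x_k(\cdot)$ is strongly semismooth at each $y$ with $f_k(x_k(y))=\bar\tau$.*

(iii) *For every $k$ and each such $y$, $x_k(\cdot)$ is $p$-order semismooth at $y$ for some $p>1/3$.*

*In (ii) and (iii), $x_k(\cdot)$ may be replaced by the gradient of the regularization.*

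*Proof.* Assume (i), and let $f_k(x_k(y))=\bar\tau$. The projection of $(y,\bar\tau-1/\epsilon)$ onto the epigraph of $f_k$ is $(x_k(y),\bar\tau)$. By Proposition 3.1, that projection mapping is strongly semismooth near $(y,\bar\tau-1/\epsilon)$. By [10, Proposition 5.2], which rests on [13], this implies the strong semismoothness of $x_k(\cdot)$ at $y$. So (ii) holds, and (iii) follows.

Suppose that (i) fails at $(x^0,\bar\tau)$. Then $x^0$ is degenerate for $G$. Take $\bar x,u,w,d_1,d_2$ and $Z$ from the proof of Theorem 3.1. Since $G(\bar x)$ is positive semidefinite and singular, the maximum eigenvalue at $\bar x$ equals $\bar\tau$. The only nonzero block of $Z$ is off the diagonal, so $\langle Z,\Delta\rangle=0$.

Hence $\hat G$ satisfies Assumption 3.1 at $(\bar x,\bar\tau)$, with the vectors $(u,0)$, $(w,0)$, $(d_1,0)$ and $(d_2,0)$. By Lemma 5.1 and (4), statement (iii) fails. The last assertion follows from the formula for $\nabla\hat f_\epsilon$. □
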